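# Evaluating Equivariant Neural Networks Faster Than Their Hidden Layers Can Be Written Down

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation equivariant neural network with hidden layers in $(\mathbb{R}^n)^{\otimes k}$ has $n^k$ neurons per channel. Diagrammatic algorithms for its weight matrices reduce the cost of a forward pass to $O(n^k)$, and the activation functions appear to rule out anything faster. We prove that they do not. For every fixed architecture of order $k\ge 2$ whose inputs and outputs have lower order, there is an $\varepsilon>0$ such that the whole network can be evaluated in expected time $O(n^{k-\varepsilon})$. For piecewise polynomial activations, the evaluation is exact for all real inputs and weights, and the same bound holds for backpropagation. For the usual smooth activations, softmax attention and layer normalisation, $b$ bits of accuracy cost a further factor polynomial in $b$. For ReLU networks on finite precision data, the exponent is independent of depth and width, and it is less than $2.968$ when $k=3$. The proof covers almost all of each hidden layer by a few cylinder intersections on which it is a polynomial in lower-order tensors. It then sums over them using rectangular $k$-wise matrix multiplication.

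## 1 Introduction

Permutation equivariant neural networks whose layers are tensor powers of $\mathbb{R}^n$ are a standard model for learning on sets, graphs and hypergraphs (Maron et al., 2019a). Their expressive power grows with the order $k$ of the hidden tensors, following the Weisfeiler–Leman hierarchy (Maron et al., 2019b; Geerts and Reutter, 2022). Tensors of order three also occur inside edge transformers (Bergen et al., 2021) and the triangle attention of AlphaFold (Jumper et al., 2021). The main obstacle to using such networks is their cost.

Work on this obstacle has concentrated on the linear layers. Pearce-Crump and Knottenbelt (2024) factor each partition diagram into permutations, contractions, transfers and copies. A map from order $k$ to order $l$ then costs $O(n^k)$ instead of $O(n^{k+l})$, if permuting and copying are regarded as free. The output order has disappeared from this bound, which suggests that a high-order layer might never need to be written down. In a network, however, the copies pass through a nonlinearity before they are summed. The simplest instance is

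$$Y_{ij}=\sum_{l=1}^n\sigma(A_{ij}+B_{jl}+C_{li}).\tag{1}$$

There are $n^3$ activations here. In general they are all different, and each one affects the output. It is therefore natural to expect that $n^k$ is the true cost of a network of order $k$.

We show that this expectation fails for every architecture. Fix a network of order $k\ge2$, of any depth and width, whose inputs and outputs have order less than $k$. It may contain equivariant linear layers, entrywise products, activations and max pooling.

1. **Piecewise polynomial activations.** The forward and backward passes can be computed exactly, for all real inputs and weights, with $O(n^{k-\varepsilon})$ expected arithmetic operations and comparisons (Theorem 13 and Corollary 14).
2. **Smooth activations and attention.** With tanh, GELU, softmax, layer normalisation and similar operations, the outputs can be computed to within $2^{-b}$ with $n^{k-\varepsilon}b^{O(1)}$ expected bit operations. Inputs and weights may be as large as $2^b$ (Theorem 17).
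3. **ReLU networks.** On finite precision data, $\varepsilon$ can be chosen to depend only on $k$. Every third-order ReLU network can be evaluated in time $n^{2.968}b^{O(1)}$ (Theorem 18). For networks with a single high-order stage, the saving in the exponent grows linearly with $k$ (Corollary 19).

We assume nothing about the sparsity, rank or distribution of the data. Nor do we replace the network by one of lower order. That is impossible in general, because the Weisfeiler–Leman hierarchy is strict (Cai et al., 1992).

Our main tool is a decomposition of a hidden layer (Theorem 9). Outside a small exceptional set, the layer is a short sum of products of lower-order tensors. This expression can be found by sampling, in time not much greater than $n^{k-1}$. A recent algorithm of Bringmann and Gorbachev (2026) then sums the expression and locates the exceptional entries, which we evaluate directly.

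These are asymptotic results. The constants are very large, and in the first two results $\varepsilon$ is tiny and depends on the architecture. We do not claim a practical speedup.

Section 2 discusses earlier work, and Section 3 defines the networks and states the results that we quote. Section 4 develops the decomposition. Section 5 gives the algorithm and analyses it for each class of activation, and Section 6 concludes.

## 2 Related Work

Pan and Kondor (2022), Godfrey et al. (2023) and Pearce-Crump and Knottenbelt (2024) give efficient implementations of equivariant linear layers. We use their factorisation of a diagram in Proposition 7. When run inside a network, these algorithms still read every entry of a hidden tensor that is to be summed.

For $k=2$, savings of the kind that we obtain are known from semialgebraic range searching (Agarwal and Matoušek, 1994), and Gupta et al. (2025) obtained them for attention with constant head dimension. Fast algorithms for higher-order attention (Alman and Song, 2024; Chakrabarti et al., 2026) take inputs of order one and rely on small entries or on special interaction patterns.

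Our work depends on recent progress in fine-grained complexity. Alman and Vassilevska Williams (2026) gave truly subcubic algorithms for min-plus products and exact triangles, including for real weights. Fischer (2026) and Alman et al. (2026), among others, beat exhaustive search for hypercliques, which settles the case of polynomial activations. Bringmann and Gorbachev (2026) unified these results through Theorem 5 below and applied it to listing and weighted hypercliques. The weighted problems in these papers concern a single additive weight. A network produces sums of arbitrary piecewise polynomial or analytic functions of many real weights. We know of no earlier power saving for such sums when $k\geq 3$.

The proof of Theorem 9 extends the trick of Fredman (1976), as used for real weights by Chan et al. (2022), to polynomial inequalities and all orders. It borrows the elimination of one coordinate at a time from vertical decompositions (Chazelle et al., 1991), and its sampling argument from Clarkson and Shor (1989) and Kane et al. (2019). When the data depend on single indices, its statement corresponds to the semialgebraic and distal regularity lemmas (Fox et al., 2016; Chernikov and Starchenko, 2018). Related higher-arity phenomena are studied in model theory by Chernikov and Hempel (2021) and Tong (2026). We need an algorithm that does not inspect most of the $n^k$ points, with bounds that are polynomial in the degree.

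## 3 Background

We write $[n]=\{1,\dots,n\}$ and regard a tensor of order $p$ as a function $[n]^p\to\mathbb{R}$. The order $k\ge2$ and the architecture are fixed. Implied constants may depend on them, but not on $n$ or on the parameters $\Delta$, $\delta$ and $b$ introduced below.

Time is measured on a real RAM with $+,-,\times,\div$, comparisons and random indices, unless we specify bit operations. A **$b$-bit number** is a multiple of $2^{-b}$ of absolute value at most $2^b$. We always take $b\ge\max(2,\log_2 n)$.

### 3.1 Networks of Order $k$

A $(p,q)$-partition diagram $\pi$ partitions $p$ bottom vertices and $q$ top vertices into blocks. It acts on a tensor $U$ of order $p$ by

$$(D_\pi U)(I)=\sum_{J\in[n]^p}\delta_{\pi,(I,J)}\,U(J),\qquad I\in[n]^q.$$

Here $\delta_{\pi,(I,J)}$ is $1$ if labelling the top row by $I$ and the bottom row by $J$ is constant on each block, and $0$ otherwise. The maps $D_\pi$ span the $S_n$-equivariant linear maps between the two tensor powers (Godfrey et al., 2023).

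**Definition 1.** A **network of order $k$** is a fixed finite list of instructions. Each defines a tensor of order at most $k$ as one of the following:

- an input, of order less than $k$;
- $D_\pi U$, for a partition diagram $\pi$ and an earlier tensor $U$;
- the entrywise sum or product of two earlier tensors of the same order;
- $\sigma\circ U$, for an activation $\sigma:\mathbb{R}\to\mathbb{R}$;
- the maximum of an earlier tensor over one of its indices.

Some tensors of order less than $k$ are designated as outputs.

Each channel is a separate tensor. Weights and numerical constants are inputs of order zero, which a diagram can copy to any order. Hence the definition includes all equivariant weight matrices $\sum_\pi\lambda_\pi D_\pi$, biases, residual connections and gating. The restriction on inputs and outputs is necessary, since reading or writing a tensor of order $k$ takes time $n^k$.

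**Example 2.** Triangle attention forms the logits $z_{ijl}=\langle q_{ij},\kappa_{il}\rangle+\beta_{jl}$ and returns $\sum_l\operatorname{softmax}_l(z_{ijl})v_{il}$. Put

$$e_{ijl}=\exp\big(\min(z_{ijl}-\max_{l'}z_{ijl'},\,0)\big).$$

The output is $(\sum_l e_{ijl}v_{il})/\max(\sum_l e_{ijl},1)$. So this is a network of order three with activations $\exp(\min(t,0))$ and $1/\max(t,1)$. Layer normalisation similarly uses $(\eta+\max(t,0))^{-1/2}$ for a fixed rational $\eta>0$.

### 3.2 Piecewise Polynomial Functions

Let $\Delta\geq 2$. A list $\mathcal P$ of real polynomials has **complexity $\Delta$** if it has at most $\Delta$ members, each of degree at most $\Delta$. We write $\operatorname{sgn}\mathcal P(z)$ for the vector of their signs at $z$.

**Theorem 3** (Collins, 1975; Basu et al., 2006, Chapters 13 and 14). *Fix the number of variables, and let $\mathcal P$ have complexity $\Delta$.*

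1. *The function $\operatorname{sgn}\mathcal P$ takes $\Delta^{O(1)}$ values, and these can be listed in time $\Delta^{O(1)}$.*
2. *Let $\psi$ be a Boolean formula of length $\Delta^{O(1)}$ in the signs of $\mathcal P$, and let $u$ be one of the variables. A quantifier-free formula equivalent to $\forall u\,\psi$, whose polynomials form a list of complexity $\Delta^{O(1)}$, can be computed in time $\Delta^{O(1)}$.*

*For rational coefficients, the number of bit operations is polynomial in $\Delta$ and the bit length.*

We also use **Thom's lemma**: if a finite list of univariate polynomials is closed under differentiation, then the set on which it has a given sign vector is an interval, possibly empty or a single point.

**Definition 4.** A **piecewise polynomial of complexity $\Delta$** is a function $\Phi:\mathbb{R}^m\to\mathbb{R}$ specified by a list $\mathcal P$ of complexity $\Delta$ and a polynomial $Q_s$ of degree at most $\Delta$ for each value $s$ of $\operatorname{sgn}\mathcal P$. It satisfies $\Phi(z)=Q_s(z)$ whenever $\operatorname{sgn}\mathcal P(z)=s$. We put $Q_s=0$ for sign vectors that do not occur. Continuity is not required.

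For fixed $m$, sums and products of such functions have complexity $\Delta^{O(1)}$. So does $\sigma\circ\Phi$ when $\sigma$ is a univariate piecewise polynomial of complexity $\Delta$: we adjoin to $\mathcal P$ all polynomials $P\circ Q_s$, with $P$ in the list defining $\sigma$. By Theorem 3, the new descriptions can be computed in time $\Delta^{O(1)}$.

### 3.3 Rectangular $k$-wise Matrix Multiplication

Write $x_{-t}$ for the tuple $x$ with its $t$-th coordinate deleted.

**Theorem 5** (Bringmann and Gorbachev, 2026, Theorem 1.1). *For every $k\ge2$ there is an $\alpha_k\in(0,1]$ with the following property. Given arrays $A_1,\dots,A_k$ indexed by $[N]^{k-1}\times[R]$, where $R\le N^{\alpha_k}$, all the numbers*

$$\sum_{\lambda\in[R]}\ \prod_{t=1}^kA_t(x_{-t},\lambda),\qquad x\in[N]^k,$$

*can be computed in time $N^{k+o(1)}$. One may take $\alpha_3=1/15$. This holds for real entries on the real RAM, and for integers of $O(\log N)$ bits on the word RAM.*

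Longer integers can be split into words. By multilinearity, this costs a factor polynomial in their bit length.

## 4 Hidden Layers from Lower-Order Tensors

### 4.1 Implicit Tensors

We first describe how to hold a tensor of order $k$ without storing its entries.

**Definition 6.** A **feature of type $t\in[k]$** is a function on $[n]^k$ that does not depend on $x_t$, stored as a table of $n^{k-1}$ numbers. Each feature has one declared type, even if it ignores several coordinates.

An **implicit tensor** of complexity $\Delta$ is a function

$$T(x)=\Phi(a(x)),\qquad a(x)=(a_1(x),\dots,a_m(x)),$$

where the $a_j$ are features and $\Phi$ is a piecewise polynomial of complexity $\Delta$. To **pool** $T$ in direction $t$ is to compute the two tables $\sum_{x_t}T(x)$ and $\max_{x_t}T(x)$.

For fixed $m$, any one entry of an implicit tensor can be evaluated in time $\Delta^{O(1)}$.

**Proposition 7.** *Suppose that the activations of a network of order $k$ are piecewise polynomials of complexity $\Delta$. Then it can be evaluated in time $\Delta^{O(1)}n^{k-1}$, plus the time needed to pool $O(1)$ implicit tensors. Each of these has complexity $\Delta^{O(1)}$ and $O(1)$ features. In particular, the number of features does not depend on $\Delta$.*

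**Proof.** We process the instructions in order, storing tensors of order less than $k$ as tables and tensors of order $k$ implicitly. Entrywise operations on implicit tensors only combine their feature lists and change $\Phi$, as in Section 3.2. A maximum is either taken directly from a table or is a pooling operation.

It remains to treat $D_\pi U$. Let $r$ be the number of blocks that meet both rows. If $r=k$, then $\pi$ is a permutation, and we permute the arguments and types of the features of $U$.

If $r<k$, choose a top vertex $i_1,\dots,i_r$ in each of these blocks. Then

$$(D_\pi U)(x)=V(x_{i_1},\dots,x_{i_r})\prod_{i\sim j}\mathbf 1[x_i-x_j=0],\tag{2}$$

where $i\sim j$ ranges over pairs of top vertices in a common block. The tensor $V$ is obtained by identifying the indices of $U$ within each block and summing over the blocks that lie wholly in the bottom row.

If the bottom row meets fewer than $k$ blocks, then $V$ involves at most $n^{k-1}$ entries of $U$, and we compute it directly. Otherwise the bottom row has $k$ vertices in distinct blocks. Since $r<k$, one of these vertices is a block by itself. We pool in its direction and compute $V$ from the resulting table.

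If the output has order less than $k$, we tabulate (2). If it has order $k$, then (2) is already an implicit tensor, because $V(x_{i_1},\dots,x_{i_r})$ and the coordinate functions $x_i$ are features. There are only $O(1)$ instructions, so the stated bounds follow. ∎

### 4.2 Decomposing an Implicit Tensor into Cells

**Definition 8.** A **cylinder product** is a function $f_1f_2\cdots f_k$, where $f_t$ is a feature of type $t$. A **cell**, or cylinder intersection, is a subset of $[n]^k$ whose indicator is a cylinder product of $\{0,1\}$-valued features. Both are stored as $k$ tables.

A product of cylinder products is again a cylinder product. The next theorem covers most of $[n]^k$ by cells on which we know which polynomial piece of $\Phi$ applies.

**Theorem 9.** *For all $k\geq 2$ and $m$ there are a constant $c\ge1$ and a randomised procedure **Cells** with the following property. Its input is a tuple $a$ of at most $m$ features, a list $\mathcal P$ of complexity $\Delta$ in the corresponding variables, and $\delta\in(0,1]$. In time $O((\Delta/\delta)^c n^{k-1})$, it returns at most $(\Delta/\delta)^c$ pairwise disjoint cells $C_j$ and sign vectors $s_j$ such that*

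1. *for every outcome of the random choices, $\operatorname{sgn}\mathcal P(a(x))=s_j$ for all $x\in C_j$; and*
2. *the expected number of points in no cell is at most $\delta n^k$.*

**Example 10.** Consider the sign of $A_{ij}+B_{jl}+C_{li}$ in (1). Sample a few values of $l$. For each pair $(i,j)$, let $\ell$ be the sampled value that gives the smallest positive sum, if there is one. Most values of $l$ with a positive sum are then recognised by the test

$$(B_{jl}-B_{j\ell})+(C_{li}-C_{\ell i})\ge0.$$

The choice of $\ell$ depends only on $(i,j)$ and takes few values. For each fixed $\ell$, the test no longer involves $A$. The proof below removes features in this way until none is left.

**Proof of Theorem 9.** Let $m_t$ be the number of features of type $t$. We use induction on $(m_k,\dots,m_1)$ in the lexicographic order, which is well founded. If there are no features, the polynomials are constants and we return the single cell $[n]^k$.

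Otherwise, let $t$ be the largest type that occurs. Write $a=(y,v,w)$, where $y$ is one feature of type $t$, the tuple $v$ contains the other features of type $t$, and $w$ contains those of smaller type. We write the polynomials as $P(u,v,w)$. We may assume that $\mathcal P$ is closed under $\partial/\partial u$, since this increases its complexity only polynomially.

Let $x^\ell$ denote $x$ with $x_t$ replaced by $\ell$. Note that $y(x^\ell)=y(x)$ and $v(x^\ell)=v(x)$.

**Step 1: Confine $y$ using two sampled points.** Define

$$s(x)=\operatorname{sgn}\mathcal P(a(x)),\qquad I(x)=\{u\in\mathbb{R}:\operatorname{sgn}\mathcal P(u,v(x),w(x))=s(x)\}.$$

By Thom's lemma, $I(x)$ is an interval containing $y(x)$. Put

$$I^+(x)=I(x)\cap[y(x),\infty),\qquad I^-(x)=I(x)\cap(-\infty,y(x)].$$

For fixed $x$, the sets $I^+(x^\ell)$ are intervals with the same least element, so they are totally ordered by inclusion. Likewise, the sets $I^-(x^\ell)$ are totally ordered.

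Draw $\ell_1,\dots,\ell_L$ independently and uniformly from $[n]$, where $L=\lceil4/\delta\rceil$. The same sample is used for all $x$. Let $\ell^+$ be the first sampled index that minimises $I^+(x^\ell)$, and define $\ell^-$ similarly. Set

$$\mu(x)=\big(\ell^-,\ \ell^+,\ s(x^{\ell^-}),\ s(x^{\ell^+})\big).$$

The function $\mu$ does not depend on $x_t$. By Theorem 3(1), it takes $K\le L^2\Delta^{O(1)}$ values. Inclusion between two of the intervals is a sentence with one quantifier, which Theorem 3(2) decides. Hence we can tabulate $\mu$ and list its values in time $(\Delta/\delta)^{O(1)}n^{k-1}$.

**Step 2: Eliminate $y$.** Fix one value $\nu=(\ell^-,\ell^+,s^-,s^+)$ of $\mu$. The indices $\ell^\pm$ are now constants, so the functions

$$w^-(x)=w(x^{\ell^-}),\qquad w^+(x)=w(x^{\ell^+})$$

are tuples of features on all of $[n]^k$. We give them the same types as $w$. For each $P\in\mathcal P$ and each sign $e$, let $\theta_{P,e}(v,w,w^-,w^+)$ be the formula

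$$\forall u\ \Big[\big(\operatorname{sgn}\mathcal P(u,v,w^-)=s^-\ \wedge\ \operatorname{sgn}\mathcal P(u,v,w^+)=s^+\big)\Rightarrow\operatorname{sgn}P(u,v,w)=e\Big].\tag{3}$$

Eliminate the quantifier from each of these formulas, and collect the resulting polynomials in a list $\mathcal P_\nu$ of complexity $\Delta^{O(1)}$.

The tuple $(v,w,w^-,w^+)$ has one fewer feature of type $t$ than $a$, and none of larger type. By induction, we can run **Cells** on this tuple and $\mathcal P_\nu$, with error $\delta/(2K)$ and fresh randomness. The sign vector of each returned cell decides every formula $\theta_{P,e}$ on that cell.

Keep a cell if, for every $P\in\mathcal P$, some $\theta_{P,e}$ is true, and label it by one such $e$ for each $P$. Then intersect it with $\{x:\mu(x)=\nu\}$. The result is a cell, because $\mu$ does not depend on $x_t$. We return these cells for all $K$ values of $\nu$.

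**Step 3: The cells are disjoint and correctly labelled.** Cells belonging to different values of $\nu$ are disjoint by construction. Those belonging to the same value are disjoint by induction. If $\mu(x)=\nu$, then $u=y(x)$ satisfies the premise of (3). Hence, if $\theta_{P,e}$ holds at $x$, then $\operatorname{sgn}P(a(x))=e$.

**Step 4: Few points are uncovered.** Conditionally on the sample, the $K$ recursive calls together leave at most $\delta n^k/2$ points uncovered in expectation.

Any other uncovered point $x$ lies in a discarded cell of the call for $\nu=\mu(x)$. At such a point, the set of $u$ satisfying the premise of (3) is $I(x^{\ell^-})\cap I(x^{\ell^+})$. This set is not contained in $I(x)$, since otherwise the cell would have been kept. Choose $u$ in it but outside $I(x)$. If $u\ge y(x)$, then $I^+(x)$ is strictly smaller than $I^+(x^{\ell^+})$, and so it is strictly smaller than every $I^+(x^{\ell_i})$. If $u<y(x)$, the corresponding statement holds for $I^-$.

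Now take $x$ uniformly at random and condition on $x_{-t}$. The indices $x_t,\ell_1,\dots,\ell_L$ are independent and identically distributed, and at most one of them gives a strict minimum of $I^+$. The same holds for $I^-$. The event above therefore has probability at most $2/(L+1)\le\delta/2$, which proves the second assertion.

**Step 5: Size and time.** We make $K=(\Delta/\delta)^{O(1)}$ recursive calls, each with complexity $\Delta^{O(1)}$ and error $\delta/(2K)$. Preparing each table takes $O(n^{k-1})$ time. The inductive bounds thus give bounds of the same form with a larger constant $c$. Finally, we take the largest such constant over the finitely many ways of assigning types to at most $m$ features. ∎

The exponent $c$ depends on the number of features but not on the degrees of the polynomials. This is what will allow us to treat smooth activations.

## 5 Algorithm for Evaluating Equivariant Networks

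### 5.1 Pooling an Implicit Tensor

By symmetry, it suffices to pool in direction $k$. A **line** is a subset of $[n]^k$ on which $x_{-k}$ is fixed. Given $1\le g\le n$, cut every line into $N=\lceil n/g\rceil$ **segments** of $g$ consecutive points, the last possibly shorter.

**Lemma 11.** *If $f$ is given as a sum of $R$ cylinder products, then its sums over all segments can be computed in time*

$$\frac{n^{k+o(1)}}{g}\Big(1+\frac{gR}{N^{\alpha_k}}\Big).$$

**Proof.** Pad the tables with zeros so that every index ranges over $[gN]$. Write $f=\sum_{r\le R}\prod_tf_{r,t}$. The sum over the $\beta$-th segment of a line is

$$\sum_{(j,r)\in[g]\times[R]}\ \prod_{t=1}^kf_{r,t}\big(x_1,\dots,x_{k-1},(\beta-1)g+j\big).$$

For $t<k$, the $t$-th factor does not depend on $x_t$, and the last factor does not depend on $\beta$. Split the range of each of $x_1,\dots,x_{k-1}$ into $g$ intervals of length $N$. This gives $g^{k-1}$ products of the form in Theorem 5, with inner index $(j,r)$. Splitting the inner index turns each into $O(1+gR/N^{\alpha_k})$ products of the permitted size. Each of these is prepared and computed in time $N^{k+o(1)}$, and $g^{k-1}N^k=O(n^k/g)$. ∎

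> **Algorithm 1: SegmentSums**$(\Phi,a,g)$
>
> **Input:** an implicit tensor $\Phi\circ a$, where $\Phi$ is given by $\mathcal P$ and the pieces $Q_s$, and a segment length $g$.
>
> 1. Compute $(C_j,s_j)_j\leftarrow$ **Cells**$(a,\mathcal P,g^{-2})$.
> 2. Use Lemma 11 to compute all segment sums of
> $$f=\sum_j\mathbf 1_{C_j}\cdot(Q_{s_j}\circ a)\qquad\text{and}\qquad\chi=\sum_j\mathbf 1_{C_j}.$$
> 3. For each segment on which the sum of $\chi$ equals the number of points, return the sum of $f$. For every other segment, evaluate $\Phi\circ a$ at each point and add the results.
>
> **Output:** the sum of $\Phi\circ a$ over every segment.

**Theorem 12.** *For all $k\ge2$ and $m$ there is an $\varepsilon>0$ such that every implicit tensor with $m$ features and complexity $\Delta$ can be pooled in expected time $\Delta^{O(1)}n^{k-\varepsilon}$. The result is always exact.*

**Proof.** Let $c$ be the constant of Theorem 9 for $m+1$ features. Put $\gamma=\alpha_k/(2c+2)$ and $g=\lceil n^\gamma\rceil$. Since $\alpha_k\le1$,

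$$g^{2c+1}=O(n^{\alpha_k-\gamma})=O(N^{\alpha_k})=O(n).\tag{4}$$

**Correctness.** The cells are disjoint, so $\chi$ is the indicator of their union. A segment passes the test in Step 3 exactly when all its points are covered. At covered points, $f=\Phi\circ a$. Thus Algorithm 1 is correct, and adding the $N$ segment sums on each line gives the required sums.

**Time complexity.** Step 1 takes time $O((\Delta g^2)^cn^{k-1})$, which is at most $\Delta^{O(1)}n^k/g$ by (4).

In Step 2, each $Q_s$ has at most $(\Delta+1)^m$ monomials, and a monomial in features is a cylinder product. Hence $f$ and $\chi$ are sums of $R\le\Delta^{O(1)}g^{2c}$ cylinder products. By (4) and Lemma 11, this step takes time $\Delta^{O(1)}n^{k+o(1)}/g$.

In Step 3, each recomputed segment contains an uncovered point. There are at most $n^k/g^2$ such points in expectation, and one segment costs $\Delta^{O(1)}g$. The expected total is $\Delta^{O(1)}n^k/g$.

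**Maxima.** Sample $g^2$ values of $x_k$ independently and uniformly. Let $M(x)$ be the largest value of $\Phi\circ a$ at the sampled points of the line through $x$. This is a feature of type $k$. Computing it takes time $\Delta^{O(1)}g^2n^{k-1}$, which is at most $\Delta^{O(1)}n^k/g$ by (4).

By the symmetry argument in Step 4 of Theorem 9, at most $n^k/(g^2+1)$ points satisfy $\Phi(a(x))>M(x)$ in expectation. The indicator of this inequality is an implicit tensor with $m+1$ features and complexity $\Delta^{O(1)}$. We apply Algorithm 1 to it and scan the segments whose sum is nonzero, at an expected cost of $\Delta^{O(1)}n^k/g$. The maximum on a line is the largest of $M$ and the scanned values.

Any $\varepsilon<\gamma$ therefore has the required property. ∎

### 5.2 Piecewise Polynomial Activations

**Theorem 13.** *For every network of order $k\ge2$ there is an $\varepsilon>0$, independent of the choice of activations, with the following property. If the activations are piecewise polynomials of complexity $\Delta$, then the outputs can be computed exactly, for all real inputs and weights, in expected time*

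$$\Delta^{O(1)}\,n^{k-\varepsilon}.$$

*If the inputs, the weights and the coefficients defining the activations are $b$-bit numbers, then $(\Delta b)^{O(1)}n^{k-\varepsilon}$ expected bit operations suffice.*

**Proof.** The first statement follows from Proposition 7 and Theorem 12.

For the second, each instruction of the network multiplies bit lengths by at most $\Delta^{O(1)}$, since $b\geq\log_2 n$. There are $O(1)$ instructions, so all tables and all coefficients of implicit tensors are dyadic numbers with $(\Delta b)^{O(1)}$ bits. The recursion in **Cells** has bounded depth, and its new features only copy existing entries. By Theorem 3, its numbers also have $(\Delta b)^{O(1)}$ bits. The same holds for the monomials in Step 2 of Algorithm 1. After clearing powers of two, we apply the integer version of Theorem 5. ∎

The memory can also be kept to $\Delta^{O(1)}n^{k-1}$, at the price of a smaller $\varepsilon$. We pool separately on disjoint cubes of side $\lfloor n^{1-1/k}\rfloor$, accumulate the results, and evaluate the $O(n^{k-1/k})$ remaining points directly.

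**Corollary 14.** *For a network as in Theorem 13 with a scalar output, the gradient returned by backpropagation, with respect to all inputs and weights, can be computed exactly in expected time $\Delta^{O(1)}n^{k-\varepsilon'}$ for some $\varepsilon'>0$.*

**Proof.** We append the backward pass to the network. The transpose of $D_\pi$ is the map of the reflected diagram. The rules for sums and products use only sums and products. The rule for an activation multiplies by $\sigma'\circ U$, and $\sigma'$ is piecewise polynomial under any fixed convention at the breakpoints.

For $T=\max_{x_t}U$, the incoming gradient is divided by the number of maximisers, copied, and multiplied by $\mathbf 1[U-T=0]$. This indicator is a piecewise polynomial activation, and the number of maximisers is its sum over $x_t$. The division acts on tables of order less than $k$, so it can be done directly in Proposition 7.

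All the requested gradients have order less than $k$, so the proof of Theorem 13 applies to the extended network. ∎

### 5.3 Smooth Activations and Attention

**Definition 15.** A Lipschitz function $\sigma:\mathbb{R}\to\mathbb{R}$ is **tame** if, given $b$, one can construct in $b^{O(1)}$ bit operations a piecewise polynomial $\sigma_b$ with dyadic coefficients and complexity $b^{O(1)}$ such that $|\sigma-\sigma_b|\le2^{-b}$ on $[-2^b,2^b]$.

**Lemma 16.** *ReLU, the logistic function, tanh, softplus, SiLU, GELU and the three activations in Example 2 are tame.*

**Proof.** All of these functions are Lipschitz. For each, $\mathbb{R}$ is a union of at most two closed intervals with the following property. There is a constant $\rho>0$ such that, about every point $t$ of an interval, the formula for $\sigma$ on that interval is holomorphic on the disc of radius $\rho(1+|t|)$ and has modulus $O(1+|t|)$ there.

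This is immediate for ReLU and the functions in Example 2. For the others, take $\rho=1/4$. The discs with $|t|\le1$ lie in a compact part of the strip $|\operatorname{Im}z|\le1/2$, which contains no singularity. The other discs lie in the region $|\operatorname{Re}z|\ge\max(1/2,|\operatorname{Im}z|)$. There the logistic function, tanh and $\operatorname{erf}(z/\sqrt2)$ are bounded, and softplus differs from $0$ or $z$ by a bounded holomorphic function.

Cut $[-2^b,2^b]$ into $O(b)$ intervals with dyadic endpoints, each lying within one analytic piece and within half the radius of the disc about its midpoint. This is possible because a constant number suffices for each range $2^j\le1+|t|\le2^{j+1}$. By Cauchy's estimates, the Taylor polynomials of degree $2b+O(1)$ have error at most $2^{-b-1}$. Rounding their coefficients to $O(b^2)$ bits adds at most the same error. These coefficients can be computed in $b^{O(1)}$ bit operations by power series arithmetic and the standard algorithms for square roots, $\exp$, $\log$ and $\operatorname{erf}$. ∎

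**Theorem 17.** *For every network of order $k\ge2$ with tame activations there is an $\varepsilon>0$ with the following property. If all inputs and weights have absolute value at most $2^b$, then all outputs can be computed to within $2^{-b}$ in $n^{k-\varepsilon}b^{O(1)}$ expected bit operations. Only $O(b)$ bits of each input are read.*

**Proof.** Let the network have $S$ instructions. The activations are Lipschitz and $n\le2^b$, so every tensor in the exact computation is bounded by $2^{Cb}$ for a constant $C$. For a parameter $b'\geq (C+1)b$, round the inputs to multiples of $2^{-b'}$ and replace each $\sigma$ by $\sigma_{b'}$.

Suppose that all earlier tensors have entrywise error at most $e$, where $2^{-b'}\le e\le1$. The next tensor then has error at most

- $2e$ for a sum, and $(2^{Cb+1}+1)e$ for a product;
- $n^ke$ for a diagram, and $e$ for a maximum;
- $\operatorname{Lip}(\sigma)e+2^{-b'}$ for an activation, whose argument lies in $[-2^{b'},2^{b'}]$.

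Each of these is at most $2^{C'b}e$ for a constant $C'$. With $b'=(C'S+C+1)b$, induction shows that all errors are at most $2^{-b}$. We evaluate the modified network exactly by Theorem 13, with $\Delta=b^{O(1)}$. The exponent $\varepsilon$ in that theorem does not depend on $\Delta$, and so it does not depend on $b$. ∎

In particular, any fixed stack of triangle attention or edge transformer layers can be evaluated to inverse polynomial accuracy in truly subcubic time, even when its logits are polynomially large.

### 5.4 ReLU Networks

Call a network **piecewise linear** if its activations are fixed piecewise affine functions with dyadic coefficients and breakpoints, and every entrywise product of order $k$ has a copied scalar as one factor. This includes all invariant graph networks with ReLU activations, with or without max pooling. For these networks we can replace **Cells** by hashing, and the exponent then no longer depends on the architecture. Put

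$$\varepsilon_k=\frac{\alpha_k}{2+\alpha_k},\qquad\text{so that}\qquad\varepsilon_3=\frac1{31}.$$

**Theorem 18.** *A piecewise linear network of order $k\ge2$ can be evaluated on $b$-bit inputs and weights in $n^{k-\varepsilon_k+o(1)}b^{O(1)}$ expected bit operations. With probability at least $1-1/n$, all outputs are exact.*

**Proof.** In Proposition 7, treat each copied scalar as a coefficient. Every implicit tensor is then defined by $h=O(1)$ affine polynomials $P_1,\dots,P_h$ and has affine pieces $Q_s$. After scaling by powers of two, each $P_j\circ a$ and each $Q_s\circ a$ is a sum of $k$ integer features, one of each type. These have absolute value less than $2^B$, where $B=O(b)$.

Let $g=\lceil n^{\varepsilon_k}\rceil$, so that $g^2=O(N^{\alpha_k})$ and $g^3=O(n)$. It suffices to compute segment sums. Indeed, the reduction for maxima in Theorem 12 needs only $g^3=O(n)$, and it introduces only affine inequalities.

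**Step 1: Replace signs by equations.** We use leading bits, as in Vassilevska Williams and Williams (2013). Let $z=\sum_tz_t$ be one of the functions $P_j\circ a$, and put $w_i=\sum_t\lfloor z_t/2^i\rfloor$. Then

$$w_0=z,\qquad -k\le w_B\le0,\qquad 2w_i\le w_{i-1}\le2w_i+k.$$

As $i$ decreases, once $w_i$ leaves $[-k,0]$ it stays outside, on the same side. Consider the integer triples $(i,u,v)$ with $1\le i\le B$, $u\in[-k,0]$ and $v\in[-2k,k]$, such that either $i=1$ or $v\notin[-k,0]$. At each point $x$, exactly one of these triples satisfies $w_i(x)=u$ and $w_{i-1}(x)=v$. For that triple, $\operatorname{sgn}z(x)=\operatorname{sgn}v$.

Let $\tau$ range over the $b^{O(1)}$ ways of choosing a triple for each $P_j$, and let $s(\tau)$ be the corresponding sign vector. Combine the $2h$ equations of $\tau$ into one equation $E_\tau=0$ by using their differences as digits in a sufficiently large base $2^{O(b)}$. Then

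$$\Phi(a(x))=\sum_\tau\mathbf 1[E_\tau(x)=0]\;Q_{s(\tau)}(a(x)),\tag{5}$$

where $E_\tau=\sum_tE_{\tau,t}$ and each $E_{\tau,t}$ is an integer feature of type $t$ with $O(b)$ bits.

**Step 2: Reduce modulo a prime.** Choose $\rho$ uniformly from the first $gb^{C}$ primes, where $C$ is a large constant. Thus $\rho\le gb^{O(1)}$. A nonzero integer with $O(b)$ bits has $O(b)$ prime factors. By a union bound over $\tau$ and the points of a given segment, replacing $\mathbf 1[E_\tau=0]$ in (5) by

$$\mathbf 1[\rho\mid E_\tau]=\frac1\rho\sum_{j=0}^{\rho-1}\ \prod_{t=1}^k e^{2\pi\mathrm i\,jE_{\tau,t}/\rho}$$

leaves the sum over that segment unchanged with probability at least $3/4$.

**Step 3: Sum and take a majority.** After expanding into real and imaginary parts, the modified function is a sum of $R=gb^{O(1)}$ real cylinder products. Lemma 11 computes its segment sums in time $n^{k+o(1)}b^{O(1)}/g$. These sums are integers, and each has $2^{O(b)}$ terms of size $2^{O(b)}$. We may therefore round the factors to $O(b)$ bits and round each answer to the nearest integer. Repeating with $O(\log n)$ independent primes and taking the majority for each segment makes the total failure probability smaller than any prescribed inverse power of $n$. ∎

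The universal architectures of Keriven and Peyré (2019) pass through a single stage of very high order. For networks of this shape, the grouping argument of Nešetřil and Poljak (1985) gives a larger saving.

**Corollary 19.** *Let $k>p\ge1$. Consider an equivariant linear layer from orders at most $p$ to order $k$, followed by an entrywise ReLU multilayer perceptron on the channels, followed by an equivariant linear layer to orders at most $p$. With the same guarantee as in Theorem 18, this network can be evaluated in*

$$n^{\,k-\varepsilon_{p+1}\lfloor k/(p+1)\rfloor+o(1)}\,b^{O(1)}$$

*expected bit operations. For graphs, where $p=2$, the exponent is $k-\lfloor k/3\rfloor/31+o(1)$.*

**Proof.** By (2), each hidden channel is a piecewise affine function of $O(1)$ tables, each depending on at most $p$ indices. Consider an output diagram whose bottom row meets $j\le k$ blocks. We must sum such a function of $j$ indices, retaining at most $p$ of them.

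Let $q=\lfloor j/(p+1)\rfloor$. If $q=0$, we sum directly. Otherwise, form $p+1$ disjoint groups of $q$ indices and enumerate the values of the remaining indices. Regard each group as one index in $[n^q]$. Every table misses some group, so we obtain an implicit tensor of order $p+1$. The retained indices also miss some group. We pool over that group as in Theorem 18 and finish the summation directly. The cost is $n^{j-\varepsilon_{p+1}q+o(1)}b^{O(1)}$, and this exponent is largest when $j=k$. ∎

## 6 Conclusion

The size of a hidden layer is not a lower bound on the cost of a permutation equivariant network. Every fixed architecture of order $k$ with lower-order inputs and outputs, built from the standard operations, can be evaluated in time polynomially smaller than $n^k$. The copying that diagrammatic algorithms treat as free need never be carried out, even when nonlinearities follow it.

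We have not determined the best exponent. For $k=3$ it is at least that of matrix multiplication and of the min-plus product, since both are networks of order three. We also leave open whether the saving can be made independent of the width for smooth activations, and whether any version of the method is useful at practical values of $n$.
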